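# CONDITIONING OF CONVEX PROGRAMS IN GENERAL POSITION: SHARP EXPONENTS FOR MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** A coercive convex function on $\mathbf R^n$ is minimized over the intersection of $m$ compact convex sets, which are rotated independently and then translated arbitrarily. Let $q=1+n\min\{m,n-1\}$. For almost all rotations the solution is unique and Hölder stable of every order below $1/(2q)$, uniformly over the translations that keep the optimal value in a compact interval above the unconstrained minimum. If the objective is a norm, the threshold is $1/q$. Both thresholds are sharp. If the right-hand side of one convex inequality may also vary, there are programs for which no rotation gives a uniform Hölder estimate. With two such inequalities and $n\ge3$, there are programs for which no rotation ensures uniqueness.

## 1. INTRODUCTION

Attouch and Wets [1] showed that growth of order $p$ at a minimizer makes it Hölder stable, with exponent $1/p$, for the epi-distance. In their applications the growth comes from uniform convexity: of the norm for projections, and of the objective for programs with $m$ convex constraints. An example in the $\ell^1$-plane shows what happens without it. The projection on a segment parallel to a side of the unit ball is unstable [1, Section 5].

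A small rotation of the segment repairs that example. We ask how far this remedy goes. Can uniform convexity be dropped altogether if the constraint sets are generically oriented? We want a single choice of orientations to work for all positions of the sets, as it must if the sets are later moved.

The closest earlier results are qualitative. Ewald, Larman and Rogers [5] proved that the directions of the segments in the boundary of a convex body form a null set. Their method also shows that, after almost every rotation of one of them, two convex bodies have no parallel segments in parallel supporting hyperplanes; see Schneider [9, Section 2.3]. This gives uniqueness of the nearest point, in any norm, on one generically rotated set. Segments parallel to a given subspace were studied by Larman and Rogers [6] and by Pavlica and Zajíček [8], who related them to the Morse–Sard theorem.

In optimization, genericity usually refers to a linear perturbation of a fixed problem, as in Bolte, Daniilidis and Lewis [2], Drusvyatskiy, Ioffe and Lewis [3], and Drusvyatskiy and Lewis [4]. For a fixed convex problem, Alexandrov's theorem then gives quadratic growth. The exceptional perturbations depend on the positions of the constraints, however, so this does not answer our question.

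The answer depends on the number $\kappa$ of sets in the problem whose *shape* can change. The level sets of a norm all have the same shape. Those of a general convex objective do not, and neither do the sets $\{f_i\le b_i\}$ when $b_i$ varies. Let $\omega_R(\delta)$ be the largest diameter of the set of $\delta$-feasible, $\delta$-optimal points when the rotations $R$ are fixed and the other parameters vary (Definition 2.2). Put

$$q=1+n\min\{m,n-1\}.\tag{1.1}$$

Theorems 4.1, 5.1 and 6.1 give the following bounds for small $\delta$, up to constant factors.

| $\kappa$ | Problem | Upper bound on $\omega_R(\delta)$: all data, almost every $R$ | Lower bound: suitable data, every $R$ |
|---|---|---|---|
| 0 | norm objective | $\delta^{1/q}\log(1/\delta)$ | $\delta^{1/q}\log^{-3}(1/\delta)$ |
| 1 | convex objective | $\delta^{1/(2q)}\log(1/\delta)$ | $\delta^{1/(2q)}\log^{-3}(1/\delta)$ |
| 2 | convex objective, one variable right-hand side | — | $\log^{-D}(1/\delta)$ for some $D$ |
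| 3 | convex objective, two variable right-hand sides, $n\ge3$ | — | $1$, even for $\delta=0$ |

For a norm, each constraint thus raises the critical order of growth by $n$, until it reaches $n^2-n+1$. Further constraints leave it unchanged. The upper bounds need no smoothness, no strict convexity and no constraint qualification, while the examples all satisfy a uniform Slater condition.

The covering argument of Section 3 is a quantitative form of the method of [5], based on the regions of Macbeath [7]. The Cantor sets of Section 6 follow the idea of Whitney's example [10].

## 2. CONDITIONING UNDER ROTATIONS

Throughout, $n\ge2$, $m\ge1$ and $N=\min\{m+1,n\}$, so that $q=1+n(N-1)$. We write $|\cdot|$ for the euclidean norm, $B$ for its unit ball, $h_K$ for the support function of $K$, and $\operatorname{haus}$ for the Hausdorff distance. A compact convex set $K$ is a *summand* of $K'$ if $K'=K+K''$ for some compact convex $K''$.

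The letters $C,c$ denote positive constants that may depend on the fixed data. They do not depend on scales, translations or rotations, unless this is indicated. By $\mathbf P$ we denote the outer Haar probability on $SO(n)^m$.

Given $R=(R_1,\dots,R_m)\in SO(n)^m$ and $t=(t_1,\dots,t_m)\in(\mathbf R^n)^m$, consider

$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in K_i:=R_iC_i+t_i,\quad i=1,\dots,m.\tag{2.1}$$

Here $f_0:\mathbf R^n\to\mathbf R$ is convex and coercive, and the $C_i$ are nonempty compact convex sets. The optimal value is denoted by $v$.

**DEFINITION 2.1** *The program is of class $1$ if the $C_i$ are fixed, and of class $0$ if moreover $f_0$ is a norm. It is of class $\kappa\ge2$ if $C_i=\{f_i\le b_i\}$ for $1\le i<\kappa$, where the $f_i$ are finite coercive convex functions and the $b_i$ are parameters, the other $C_i$ being fixed.*

**DEFINITION 2.2** *Fix a compact interval $I$ lying strictly above the minima of all the functions $f_i$ that occur. For $\delta\ge0$ let*

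$$S_\delta=\{x:\ f_0(x)\le v+\delta,\ \ d(x,K_i)\le\delta\ \text{ for } i=1,\dots,m\}.$$

*The modulus $\omega_R(\delta)$ is the supremum of $\operatorname{diam}S_\delta$ over all $t$, and all $b_i\in I$, for which $v\in I$.*

The requirement $v>\min f_0$ says that the constraints matter. Without it, a flat bottom of $f_0$ would defeat every rotation.

**REMARK 2.3** Let $f$ be the sum of $f_0$ and the indicator function of the feasible set. Suppose $\omega_R(\delta)=O(\delta^{1/p})$. Then the solution $x_f$ is unique. Taking $\delta=f(x)-v$, and using the boundedness of the $C_i$, we get

$$f(x)\ge f(x_f)+c_R|x-x_f|^p\qquad\text{for all }x,\tag{2.2}$$

uniformly in the parameters. This is the conditioning hypothesis of [1, Corollary 4.2].

Conversely, $g=\max\{f,v+\delta\}$ is convex, and its epi-distance to $f$ is at most $\delta$. Every feasible point of $S_\delta$ minimizes $g$. The lower bounds below are all realized by feasible points, so they also limit stability for the epi-distance.

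## 3. NEARLY FLAT SEGMENTS

**DEFINITION 3.1** *Let $K$ be compact and convex. A pair $(y,z)$ with $|z|=1$ is an $(\varepsilon,\delta)$-flag of $K$ if, for some $x$,*

$$x\pm\varepsilon z\in K,\qquad \langle y,x\pm\varepsilon z\rangle\ge h_K(y)-\delta .$$

*It is a unit flag if $|y|=1$. A frame is an orthonormal pair of vectors.*

Every such flag satisfies $|\langle y,z\rangle|\le\delta/(2\varepsilon)$. Flags are unchanged by translations of $K$. An $(\varepsilon,\delta)$-flag of $K$ is also one of $K+K''$: add to the segment a point of $K''$ that maximizes $\langle y,\cdot\rangle$.

**PROPOSITION 3.2** *Let $K\subset\mathbf R^d$, $d\ge2$, be compact and convex, and let $0<\delta\le\varepsilon^2\le1$. The unit $(\varepsilon,\delta)$-flags of $K$ can be divided into at most $C\varepsilon^{-1}\delta^{-(d-2)/2}$ groups so that any two flags $(u,z)$, $(u',z')$ in a group satisfy*

$$|u-u'|\le C\sqrt\delta,\qquad |z-z'|\le C\sqrt\delta/\varepsilon,\qquad|\langle u',z\rangle|\le C\delta/\varepsilon.\tag{3.1}$$

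PROOF Put $r=\sqrt\delta$ and $K'=K+B$. For each flag choose $x$ as in Definition 3.1, and set

$$p=x+(1-\delta)u,\qquad M(p)=\{w:\ p\pm w\in K'\}.$$

The set $M(p)$ is convex and symmetric. It contains $\varepsilon z$. It also contains

$$E_u=\{w:\ |w|\le r/2,\ |\langle u,w\rangle|\le\delta/4\},$$

because $|(1-\delta)u+w|\le1$ on $E_u$. Since $\langle u,p\rangle\ge h_{K'}(u)-2\delta$,

$$|\langle u,w\rangle|\le2\delta\qquad\text{for } w\in M(p).\tag{3.2}$$

In particular, $p+M(p)$ lies in the layer of points of $K'$ within $4\delta$ of its boundary. This layer has volume at most $C\delta$.

Choose a maximal family of flags $(u_j,z_j)$ for which the sets $p_j+\frac12M_j$ are disjoint, where $M_j=M(p_j)$. The family is finite, and

$$\sum_j\operatorname{vol}M_j\le C\delta.\tag{3.3}$$

Assign each flag to an index $j$ such that $p+a=p_j+a'$ for some $a\in\frac12M(p)$ and $a'\in\frac12M_j$. If $w\in M(p)$, then

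$$p_j\pm\tfrac13w=\tfrac23\,(p+a\pm\tfrac12w)+\tfrac13\,(p_j-2a')\in K'.$$

Thus $M(p)\subset3M_j$, and symmetrically $M_j\subset3M(p)$.

For two flags assigned to $j$ we have $\varepsilon z\in9M(p')$. By (3.2), this gives the last inequality in (3.1). Next, apply (3.2) to $E_{u_j}\subset3M(p)$. It shows that the component of $u$ orthogonal to $u_j$ has length at most $12r$. Hence $u$ is within $Cr$ of $u_j$ or of $-u_j$, and we split the flags according to the sign.

It remains to group the directions $z$ assigned to $j$. For each of them, the tube

$$T(z)=[\varepsilon/12,\varepsilon/6]\,z+\tfrac12E_{u_j}$$

lies in $M_j$. Its volume is at least

$$\frac{\varepsilon}{12}\,\frac{\operatorname{vol}(\frac12E_{u_j})}{\operatorname{diam}(\frac12E_{u_j})}\ge c\,\varepsilon r^d .$$

Two tubes can meet only if $|z-z'|\le12r/\varepsilon$. A maximal $13r/\varepsilon$-separated set of these directions therefore has at most $C\operatorname{vol}M_j/(\varepsilon r^d)$ elements. Group the directions around these elements, and sum over $j$ using (3.3). □

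**COROLLARY 3.3** *Let $0<\delta\le\varepsilon^2\le1$. Consider the unit $(\varepsilon,\delta)$-flags*

(a) *of one compact convex set in $\mathbf R^n$, or*

(b) *of all the sets $\{f_0\le b\}+B$ with $b\in I$.*

*There is a list of frames such that each of these flags $(u,z)$ satisfies (3.1) with some frame $(u',z')$ on the list. Its length is at most $C\varepsilon^{-1}\delta^{-(n-2)/2}$ in case (a), and at most $C\varepsilon^{-1}\delta^{-(n-1)/2}$ in case (b).*

PROOF In case (a), take one flag $(u',z')$ from each group, and replace $z'$ by its normalized projection on $u'^\perp$. This moves $z'$ by at most $C\delta/\varepsilon$.

In case (b), let $H(u,b)$ be the support function of $\{f_0\le b\}+B$. It is concave and nondecreasing in $b\ge\min f_0$. For $|u|=1$ and $b\in I$, it therefore has a supergradient $\beta\in[0,C]$ with respect to $b$. Put $\nu=(u,-\beta)$ and

$$\widehat K=\{(x,s):\ \min f_0\le s\le\max I,\ \ x\in\{f_0\le s\}+B\}\subset\mathbf R^{n+1}.$$

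Then $h_{\widehat K}(\nu)=H(u,b)-\beta b$. So a flag $(u,z)$ at level $b$ lifts to the unit $(\varepsilon,\delta)$-flag $(\nu/|\nu|,(z,0))$ of $\widehat K$.

Apply Proposition 3.2 with $d=n+1$. Since $1\le|\nu|\le C$, the inequalities (3.1) for two lifted flags imply (3.1) for the original ones. Conclude as in (a). □

## 4. STABILITY RESULTS

**STABILITY THEOREM 4.1** *For a program of class $\kappa\in\{0,1\}$ and all $0<\varepsilon,\delta\le1$,*

$$\mathbf P\{\omega_R(\delta)>2\varepsilon\}\le C\,\frac{\delta^{1-\kappa/2}}{\varepsilon^{q}}.\tag{4.1}$$

*Consequently, for almost every $R$ and every interval $I$ as in Definition 2.2, as $\delta\to0$,*

$$\omega_R(\delta)=O\big(\delta^{1/q}\log(1/\delta)\big)\ \text{ in class }0,\qquad \omega_R(\delta)=O\big(\delta^{1/(2q)}\log(1/\delta)\big)\ \text{ in class }1.$$

PROOF We may assume $\delta\le c\varepsilon^q$ with $c$ small, since otherwise (4.1) is trivial.

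*Step 1: flags with a common direction.* Suppose $\omega_R(\delta)>2\varepsilon$. For some $t$ with $v\in I$, the convex set $S_\delta$ contains two points $x\pm\varepsilon z$ with $|z|=1$. Put $K_0=\{f_0\le v\}$. Moving towards a minimizer of $f_0$ shows that $S_\delta\subset K_0+C\delta B$. Thus both points belong to

$$K_i':=K_i+C\delta B,\qquad 0\le i\le m.$$

The set $\operatorname{int}K_0\times K_1\times\dots\times K_m$ misses the diagonal of $(\mathbf R^n)^{m+1}$. Separation gives vectors $y_0,\dots,y_m$ with

$$\sum y_i=0,\qquad\sum h_{K_i}(y_i)\le0,\qquad\max|y_i|=1.$$

For either sign, the numbers $h_{K_i'}(y_i)-\langle y_i,x\pm\varepsilon z\rangle$ are nonnegative and have sum at most $C\delta$. Hence $(y_i,z)$ is an $(\varepsilon,C\delta)$-flag of $K_i'$, and therefore of $K_i+B$.

For $i\ge1$, it is a flag of $R_i(C_i+B)$. For $i=0$ in class $0$, it is a flag of the single set $\{f_0\le\max I\}+B$, of which $K_0+B$ is a summand. For $i=0$ in class $1$, it is a flag of one of the sets in Corollary 3.3(b).

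*Step 2: reduction to at most $N$ flags.* Consider the cone of all $\mu\in\mathbf R_+^{m+1}$ for which $\sum\mu_iy_i$ is parallel to $z$. It is cut out of the orthant by $n-1$ linear equations, so its extreme rays have at most $n$ nonzero coordinates.

The vector $(1,\dots,1)$ belongs to the cone, and is a sum of at most $m+1$ vectors on extreme rays. One of these, $\mu$, has $\mu_i\ge1/(m+1)$ at an index where $|y_i|=1$. For the at most $N$ indices with $\mu_iy_i\ne0$, put

$$u_i=\frac{y_i}{|y_i|},\qquad\lambda_i=\frac{\mu_i|y_i|}{\max_j\mu_j|y_j|}\le(m+1)|y_i|.$$

With $\eta=C\delta$, the pair $(u_i,z)$ is a unit $(\varepsilon,\eta/\lambda_i)$-flag. Set $r=\sqrt\eta$, and note that $r\le\varepsilon$. Since $\sum\lambda_iu_i$ is parallel to $z$, its length is at most $n\eta/\varepsilon\le nr$.

Discard the indices with $\lambda_i<r$, and renumber the others $1,\dots,k$ by decreasing weight. Then

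$$\Big|\sum_{i=1}^k\lambda_iu_i\Big|\le2nr,\qquad\lambda_1=1,\qquad\lambda_i\ge r.\tag{4.2}$$

As $r$ is small, this forces $2\le k\le N$ and $\lambda_2\ge1/(2n)$.

Let $\ell_i$ be the power of $2$ with $\ell_i\le\lambda_i<2\ell_i$, and put $r_i=\sqrt{\eta/\ell_i}$. Then $r_1=r\le r_i$ and $r_i^2\le2r$. We also have $r_i^2\le\varepsilon^2$. For $n\ge3$ this follows from $q\ge4$. For $n=2$ it follows from $k=2$ and $\ell_2\ge1/8$.

Corollary 3.3 therefore applies to the $i$-th flag, with $r_i^2$ in place of $\delta$. For given indices and given $\ell_i$, the number of ways to choose one frame from each list is at most

$$C\,\eta^{-\kappa/2}\prod_{i=1}^k\varepsilon^{-1}r_i^{-(n-2)}.\tag{4.3}$$

The lists are made for the unrotated sets, so they do not depend on $R$.

*Step 3: the probability of one choice.* Rotate the whole problem, objective included, by a further independent Haar rotation. This does not affect the event in (4.1), and it makes all $m+1$ rotations independent and uniform. The chosen frames, after rotation, become independent random frames $(\bar u_i,\bar z_i)$ with rotation-invariant laws.

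If they approximate the flags of Step 2, then

$$|u_i-\bar u_i|\le Cr_i,\qquad|z-\bar z_i|\le Cr_i/\varepsilon,\qquad|\langle\bar u_i,z\rangle|\le Cr_i^2/\varepsilon .$$

Since $r_i^2\le2r$, it follows that

$$|\bar z_i-\bar z_1|\le Cr_i/\varepsilon,\tag{4.4}$$

$$|\langle\bar u_i,\bar z_1\rangle|\le Cr/\varepsilon.\tag{4.5}$$

Put $y=\bar u_1+\sum_{i\ge2}\lambda_i\bar u_i$. We have $\lambda_ir_i\le2r$ and $\lambda_ir_i^2\le2r^2$. Using (4.2), and then writing $\langle y,\bar z_1\rangle=\langle y,z\rangle+\langle y,\bar z_1-z\rangle$, we obtain

$$|y|\le Cr,\qquad|\langle y,\bar z_1\rangle|\le Cr^2/\varepsilon.\tag{4.6}$$

By (4.5), the bounds (4.6) persist, with a larger $C$, when each $\lambda_i$ with $i\ge2$ is increased by at most $r$. They thus hold on a subset of $\prod_{i\ge2}[\ell_i,4\ell_i]$ of measure at least $r^{k-1}$.

Fix $(\bar u_1,\bar z_1)$, and integrate the indicator of (4.5)–(4.6) over these $\lambda_i$ and over $\bar u_2,\dots,\bar u_k$. Start with $(\lambda_2,\bar u_2)$. Since $\ell_2\ge c$, polar coordinates bound this integral by a constant times the volume of the box (4.6), that is, by $Cr^{n+1}/\varepsilon$. By (4.5), each index $i\ge3$ then contributes at most $C\ell_ir/\varepsilon$.

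Given all the $\bar u_i$ and $\bar z_1$, condition (4.4) has probability at most $C\prod_{i\ge2}(r_i/\varepsilon)^{n-2}$. Altogether, one choice of frames has probability at most

$$C\,r^{-(k-1)}\,\frac{r^{n+1}}{\varepsilon}\prod_{i\ge3}\frac{\ell_ir}{\varepsilon}\ \prod_{i\ge2}\Big(\frac{r_i}{\varepsilon}\Big)^{n-2}\ \le\ C\,\eta\,\varepsilon^{-(k-1)(n-1)}\prod_{i=1}^k\ell_i\,r_i^{\,n-2}.$$

*Step 4: summation.* Multiplying by (4.3) gives

$$C\,\eta^{1-\kappa/2}\,\varepsilon^{-1-n(k-1)}\prod_i\ell_i .$$

The sum over the dyadic numbers $\ell_i\le1$ converges, and there are finitely many ordered sets of indices. Since $k\le N$, this proves (4.1).

Now take $\delta_j=2^{-j}$ and $\varepsilon_j=j\,\delta_j^{(1-\kappa/2)/q}$. The probabilities in (4.1) are at most $Cj^{-q}$. The last assertion follows from the Borel–Cantelli lemma, the monotonicity of $\omega_R$, and an exhaustion of $(\min f_0,\infty)$ by countably many compact intervals. □

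By Remark 2.3, we obtain the following.

**COROLLARY 4.2** *Let $p>q$ in class $0$, or $p>2q$ in class $1$. For almost every $R$, every feasible problem (2.1) with $v>\min f_0$ has a unique solution. The growth condition (2.2) holds with one constant $c_R$ for all $t$ such that $v\in I$.*

**REMARK 4.3** The theorem also covers infeasible points, and hence penalization. Let $x_\theta$ minimize $f_0+\theta\sum_id(\cdot,K_i)^s$, where $s\ge1$. Then $f_0(x_\theta)\le v$ and $\theta\, d(x_\theta,K_i)^s\le v-\min f_0$. For almost every $R$, and $p$ as above, it follows that $|x_\theta-x_f|=O(\theta^{-1/(sp)})$, uniformly for $v\in I$.

## 5. EXAMPLES

From now on $I=[1/2,2]$, and $R_0$ is the identity.

**THEOREM 5.1** *For every $n\ge2$ and $m\ge1$ there are programs of class $0$ and of class $1$ such that, for every $R\in SO(n)^m$ and all small $\delta>0$,*

$$\omega_R(\delta)\ge c\,\delta^{1/q}\log^{-3}(1/\delta)\qquad\text{and}\qquad\omega_R(\delta)\ge c\,\delta^{1/(2q)}\log^{-3}(1/\delta),$$

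*respectively.*

The sets will be Minkowski sums of balls with caps removed. Let $V\subset\mathbf R^n$ be a subspace of dimension at least $2$, and let $0<\varepsilon\le1/10$. Let $U$ be a finite set of unit vectors in $V$ such that the points $\pm u$, $u\in U$, have mutual angles greater than $2\varepsilon$. Put

$$P_\varepsilon(U)=\{x\in B\cap V:\ |\langle u,x\rangle|\le\cos\varepsilon\ \text{ for all }u\in U\}.$$

**LEMMA 5.2**

(a) *If $U'$ is another such set, obtained by moving each point of $U$ through an angle at most $s$, then $\operatorname{haus}(P_\varepsilon(U),P_\varepsilon(U'))\le\varepsilon s$.*

(b) *If $(y,z)$ is a frame in $V$, and $y$ makes an angle $\tau\le\varepsilon/2$ with some $u\in U$, then $(y,z)$ is an $(\varepsilon/2,2\varepsilon\tau)$-flag of $P_\varepsilon(U)$.*

PROOF The removed caps are disjoint. So at a unit vector of $V$ making the angle $\tau$ with $\pm U$, the support function equals $\cos((\varepsilon-\tau)_+)$. This is $\varepsilon$-lipschitzian in $\tau$, which proves (a).

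For (b), take $x=(\cos\varepsilon-\varepsilon\tau/2)u$. Since $|\langle u,z\rangle|\le\tau$, the points $x\pm\varepsilon z/2$ satisfy the constraint indexed by $u$. Their squared norms are at most $\cos^2\varepsilon+3\varepsilon^2/4\le1$. They make an angle less than $\varepsilon$ with $u$, so they satisfy the other constraints too. Finally,

$$\cos(\varepsilon-\tau)-\langle y,x\pm\varepsilon z/2\rangle=\sin\varepsilon\sin\tau+\tfrac12\varepsilon\tau\cos\tau\le2\varepsilon\tau.\qquad\square$$

The next lemma places many shapes among the level sets of one function. A *chain with constant* $L\ge1$ is a nonempty family $(P_b)_{b\in S}$ of compact convex sets, with $S\subset[1,2]$ and $0\in P_b\subset B$, such that

$$\operatorname{haus}(P_b,P_{b'})\le L\,|b-b'|^2.\tag{5.1}$$

**LEMMA 5.3** *Let countably many chains $(P_{j,b})_{b\in S_j}$ have constants $L_j$, and let $a_j>0$ satisfy $\sum a_jL_j<\infty$. There is a coercive lipschitzian convex function $f$ with $\min f=0$ such that $B+a_jP_{j,b}$ is a summand of $\{f\le b\}$ for every $j$ and every $b\in S_j$.*

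PROOF Put $g(b)=1+5b-b^2$ and

$$T_s(b)=g(b)+(b-s)^2=1+s^2+(5-2s)b .$$

For $b\ge0$ define

$$Q_j(b)=\bigcap_{s\in S_j}\big(P_{j,s}+L_jT_s(b)B\big).$$

Each $T_s$ is affine and increasing. So $Q_j$ is increasing and has a convex graph, and

$$L_j(2+b)B\subset Q_j(b)\subset L_j(6+3b)B .$$

If $b\in S_j$, then (5.1) shows that the term $s=b$ is contained in all the others. In that case $Q_j(b)=P_{j,b}+L_jg(b)B$.

Let $Q(b)=B+\sum a_jQ_j(b)$ and $f(x)=\inf\{b\ge0:x\in Q(b)\}$. The function $f$ is convex and coercive. It satisfies $0\le f(x)\le C|x|$, so it is lipschitzian. The support function of $Q(b)$ is concave in $b$, hence continuous for $b>0$. Therefore $\{f\le b\}=Q(b)$ for $b>0$. □

We now describe the configuration of normals that produces a nearly optimal segment. Let $V_0=\operatorname{span}(e_1,\dots,e_N)$, with orthogonal projection $\pi$, and let $V_i=\mathbf R^n$ for $1\le i<N$. Let $u_0^*,\dots,u^*_{N-1}$ be unit vectors that form a regular simplex, centred at $0$, in $\operatorname{span}(e_1,\dots,e_{N-1})$.

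For unit vectors $u_i\in V_i$ near $u_i^*$, let $z$ be the unit vector of $V_0$ near $e_N$ that is orthogonal to $u_1,\dots,u_{N-1}$. Put

$$\Delta=\langle u_0,z\rangle .$$

The vector $u_0-\Delta z$ lies in $V_0\cap z^\perp$, so

$$u_0-\Delta z=-\sum_{i\ge1}\lambda_i\,\pi u_i\tag{5.2}$$

with coefficients $\lambda_i$ near $1$. All these quantities are smooth in a fixed small neighborhood of $(u_i^*)$. We work only in that neighborhood.

**LEMMA 5.4** *Suppose $f_0$ is lipschitzian and $B$ is a summand of each of $C_1,\dots,C_m$. Put $C_0=\{f_0\le b\}$, where $b\in[1,2]$. Suppose that, for some $0<a\le1$ and each $i<N$, the set $C_i$ has a summand $aP_\varepsilon(U_i)\subset V_i$. Suppose also that some $u_i\in R_iU_i$ give $|\Delta|\le\varepsilon/4$.*

*Then there is a $t$ for which $b-C\varepsilon|\Delta|\le v\le b$, and $C_0$ contains a feasible segment of length $a\varepsilon$. In particular, if $C\varepsilon|\Delta|\le1/2$ and any variable right-hand sides lie in $I$, then*

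$$\omega_R(C\varepsilon|\Delta|)\ge a\varepsilon .$$

PROOF Put $y_i=\lambda_iu_i$ for $1\le i<N$, and $y_0=-\sum_{i\ge1}y_i$. By Lemma 5.2(b), $(y_i,z)$ is an $(a\varepsilon/2,0)$-flag of $R_iC_i$ for $1\le i<N$.

By (5.2), $\pi y_0=u_0-\Delta z$. This vector is orthogonal to $z$, has length in $[1/2,1]$, and makes the angle $\arcsin|\Delta|\le2|\Delta|$ with $u_0$. Hence $(y_0,z)$ is an $(a\varepsilon/2,4\varepsilon|\Delta|)$-flag of $C_0$.

Choose $t_1,\dots,t_{N-1}$ so that the segments of all these flags coincide with the one in $C_0$, and call its midpoint $\bar x$. For $i\ge N$, choose $t_i$ so that $K_i\supset\bar x+B$. The segment is feasible, so $v\le b$.

Every feasible $x$ satisfies $\langle y_i,x-\bar x\rangle\le0$ for $1\le i<N$. Therefore

$$\langle y_0,x\rangle\ge\langle y_0,\bar x\rangle\ge h_{C_0}(y_0)-4\varepsilon|\Delta| .$$

If $x$ is optimal, $C_0$ contains the ball about $x$ of radius $(b-v)/\operatorname{Lip}f_0$. Since $|y_0|\ge1/2$, it follows that $b-v\le C\varepsilon|\Delta|$. □

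To let the normals move, we attach a direction of motion to each. For a tuple $F=(u_i,w_i)_{i<N}$ of frames in the spaces $V_i$, let $\Delta_F(\sigma)$ be the value of $\Delta$ at the vectors

$$u_i\cos\sigma_i+w_i\sin\sigma_i,\qquad i<N.$$

At $F^*=(u_i^*,e_N)_{i<N}$ we have

$$\Delta_{F^*}(0)=0,\qquad\partial_i\Delta_{F^*}(0)=1\quad\text{for all }i<N.\tag{5.3}$$

For $i=0$ this is immediate. For $i\ge1$, differentiating $\langle u_j,z\rangle=0$ shows that $\langle u_j^*,\partial_iz\rangle$ equals $-1$ for $j=i$, and $0$ for the other $j\ge1$. Since $u_0^*=-\sum_{j\ge1}u_j^*$, (5.3) follows.

Fix a small neighborhood $\mathcal N$ of $F^*$, a product of balls, such that $1/2\le\partial_i\Delta_F(\sigma)\le2$ for all $F\in\mathcal N$ and all $\sigma$ in a fixed neighborhood of $0$.

**LEMMA 5.5** *For small $\varepsilon$ one can choose, in each $V_i$, at most $C\log(1/\varepsilon)$ finite systems of frames $(u,w)$ with the following properties.*

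(a) *Within each system, the points $\pm u$ have mutual angles greater than $4\varepsilon$.*

(b) *For every $R$ there are frames $(u_i,w_i)$ from these systems such that $F=(R_iu_i,R_iw_i)_{i<N}$ belongs to $\mathcal N$ and $|\Delta_F(0)|\le C\varepsilon^{q-1}$.*

PROOF Draw $M_i=\lfloor c\,\varepsilon^{1-\dim V_i}\rfloor$ independent uniform frames in $V_i$. The number $M=\prod M_i$ of tuples is comparable to

$$\varepsilon^{-(N-1)-(N-1)(n-1)}=\varepsilon^{-(q-1)}.$$

Call a frame $(u,w)$ *isolated* if no other frame drawn for the same index has its first vector within the angle $4\varepsilon$ of $\pm u$. For small $c$, this has probability at least $1/2$, conditionally on the frame. The isolated frames form our system in $V_i$.

Fix $R$, and let $\mathcal N'$ be the product of the balls with half the radii of $\mathcal N$. Call a tuple *good* if its image $F$ under $R$ lies in $\mathcal N'$ and $|\Delta_F(0)|\le1/M$. The rotated frames are still independent and uniform. By (5.3), $\Delta$ vanishes at $(u_i^*)$ and is a submersion near that point in each variable separately. So a tuple is good with probability at least $c/M$. Conditionally on all but one of its frames, it is good with probability at most $C/M$. These constants do not depend on $R$.

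Let $X$ count the good tuples of isolated frames. Then $\mathbf EX\ge c$. Of two distinct tuples, the second contains a frame that is not in the first, so both are good with probability at most $(C/M)^2$. Thus $\mathbf EX^2\le C$. By the Cauchy–Schwarz inequality, $X>0$ with probability at least $c$.

Repeat the experiment independently $\lceil C'\log(1/\varepsilon)\rceil$ times. A $1/M$-net of $SO(n)^m$ has at most $\varepsilon^{-C}$ points. If $C'$ is large, then with positive probability every point of the net has a good tuple of isolated frames in some repetition. Passing from the net to an arbitrary $R$ changes $F$ and $\Delta_F(0)$ by at most $C/M$. This gives (b). □

PROOF OF THEOREM 5.1 Apply Lemma 5.5 with $\varepsilon=2^{-j}$ for every large $j$. Give each of the $O(j)$ systems at this scale the weight $a=j^{-3}$. The weights are summable. For a system, write

$$U(\sigma)=\{u\cos\sigma+w\sin\sigma:\ (u,w)\text{ in the system}\}.$$

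By Lemma 5.5(a), the set $P_\varepsilon(U(\sigma))$ is defined for $|\sigma|\le\varepsilon$.

For $1\le i<N$, let $C_i$ be the sum of $B$ and of all the sets $aP_\varepsilon(U(0))$ belonging to the index $i$. For $i\ge N$, let $C_i=B$.

*Class $0$.* Define $C_0$ by the same sum for the index $0$. It is a symmetric convex body; let $f_0$ be the norm with this unit ball. Lemmas 5.5 and 5.4, with $b=1$, give

$$\omega_R(C2^{-jq})\ge j^{-3}2^{-j}\qquad\text{for every }R .$$

*Class $1$.* For each system of index $0$, let $\Lambda=\lceil C_1\varepsilon^{-q}\rceil$ with $C_1$ a large constant. For the integers $|k|\le\Lambda$, put

$$\sigma^{(k)}=k\,\varepsilon^{2q-1},\qquad b_k=\frac32+\frac{k}{2\Lambda},\qquad P_{b_k}=P_\varepsilon\big(U(\sigma^{(k)})\big).$$

Since $q\ge3$, we have $|\sigma^{(k)}|\le C\varepsilon^{q-1}\le\varepsilon$. By Lemma 5.2(a),

$$\operatorname{haus}(P_{b_k},P_{b_{k'}})\le\varepsilon^{2q}|k-k'|\le4\Lambda^2\varepsilon^{2q}\,|b_k-b_{k'}|^2 .$$

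These are chains with uniformly bounded constants. Let $f_0$ be the function that Lemma 5.3 associates with them and their weights.

Given $R$, take $F$ from Lemma 5.5(b), and vary only $\sigma_0$. For $C_1$ large, $\Delta_F$ changes sign between $\sigma^{(-\Lambda)}$ and $\sigma^{(\Lambda)}$. So $|\Delta_F|\le2\varepsilon^{2q-1}$ at some $\sigma^{(k)}$. Lemma 5.4, with $b=b_k$, gives

$$\omega_R(C2^{-2jq})\ge j^{-3}2^{-j}.$$

In both classes, the theorem follows because $\omega_R$ is nondecreasing. □

**REMARK 5.6** The feasible sets produced by Lemma 5.4 contain balls of a fixed radius. Indeed, for $1\le i<N$, the point $\bar x$ maximizes $\langle u_i,\cdot\rangle$ on $K_i$, and $B$ is a summand of $K_i$. Hence $K_i\supset\bar x-u_i+B$. Moreover $\langle u_i,u_0^*\rangle$ is close to $-1/(N-1)$. For a fixed small $s>0$, a ball of fixed radius about $\bar x+su_0^*$ is therefore feasible. Assuming a uniform Slater condition would not improve the exponents.

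## 6. APPLICATION TO VARIABLE RIGHT-HAND SIDES

Changing the right-hand side of a convex inequality is among the simplest perturbations covered by [1, Section 6], where the objective is strongly convex. For such perturbations, generic rotations cannot replace that hypothesis.

**THEOREM 6.1**

(a) *Let $n\ge2$ and $m\ge1$. There are a program of class $2$ and a number $D>0$ such that, for every $R$ and all small $\delta>0$,*

$$\omega_R(\delta)\ge c\,\log^{-D}(1/\delta).$$

(b) *Let $n\ge3$ and $m\ge2$. There are a program of class $3$ and a number $c>0$ with the following property. For every $R$ there are $t$ and $b_1,b_2\in[1,2]$ for which $v\in[1,2]$ and the solution set contains a segment of length $c$.*

*In both cases, the functions are lipschitzian with minimum $0$, and the instances used satisfy a uniform Slater condition.*

PROOF Let $\kappa=2$ in (a) and $\kappa=3$ in (b). In both cases $\kappa\le N$. Fix $\varepsilon=1/10$.

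*Step 1: driving $\Delta$ towards zero.* By (5.3) and smoothness, there is an $A$ such that

$$|\Delta_F(0)|\le A\rho,\qquad|\partial_i\Delta_F(\sigma)-1|\le A(\rho+|\sigma|_\infty)$$

whenever $\rho$ and $\sigma$ are small and each frame of $F$ is within $\rho$ of the corresponding frame of $F^*$. Given a small $\gamma\le1/10$, put

$$\rho=\frac{\gamma}{A(1+2A)},\qquad r_0=A\rho,\qquad\mu=\frac{1+\gamma}2,\qquad\tau=\frac{1-\gamma}2 .$$

Choose a $\rho$-net of the frames of each $V_i$, with at most $\gamma^{-C}$ elements. For every $R$, some tuple from these nets has an image $F$ within $\rho$ of $F^*$. Then $|\Delta_F(0)|\le r_0$, and $|\partial_i\Delta_F-1|\le\gamma$ on the cube $|\sigma|_\infty\le2r_0$.

Start at $\sigma=0$. At step $k=0,1,\dots$, change the coordinate with index $k \bmod\kappa$ by $r_0\mu^k/2$. Decrease it if $\Delta_F\ge0$, and increase it otherwise. The total movement is at most $r_0/(1-\gamma)$, so the path stays in the cube.

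Step $k$ changes $\Delta_F$, against its sign, by an amount between $(1-\gamma)r_0\mu^k/2$ and $(1+\gamma)r_0\mu^k/2$. By induction,

$$|\Delta_F|\le r_0\mu^k\qquad\text{after }k\text{ steps}.\tag{6.1}$$

*Step 2: encoding the outcomes as levels.* Fix $i<\kappa$ and a frame $(u,w)$ of the net in $V_i$. The possible values of the $i$-th coordinate are indexed by sequences of digits $\xi_l\in\{0,1\}$, $l\ge0$. To each sequence associate

$$\sigma=\sum_l(2\xi_l-1)\,\frac{r_0\mu^{\kappa l+i}}2,\qquad b=1+(1-\tau)\sum_l\xi_l\tau^l\in[1,2],$$

$$P_b=P_\varepsilon(\{u\cos\sigma+w\sin\sigma\}).$$

If two sequences first differ in position $l$, then

$$|b-b'|\ge(1-2\tau)\tau^l=\gamma\tau^l,\qquad|\sigma-\sigma'|\le\frac{r_0\mu^{\kappa l}}{1-\mu}\le\mu^{\kappa l}.$$

By Lemma 5.2(a),

$$\operatorname{haus}(P_b,P_{b'})\le\gamma^{-2}\Big(\frac{\mu^\kappa}{\tau^2}\Big)^{l}|b-b'|^2.\tag{6.2}$$

*Step 3: proof of* (b). Fix one small $\gamma$, and use infinite sequences. Since

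$$\frac{\mu^3}{\tau^2}=\frac{(1+\gamma)^3}{2(1-\gamma)^2}\le1,$$

(6.2) shows that each frame gives a chain. For $i=0,1,2$, apply Lemma 5.3 to these finitely many chains, with weights $1$, to obtain $f_i$. For $3\le i<N$, let $C_i$ be the sum of $B$ and the sets $P_\varepsilon(\{u\})$ over the net. For $i\ge N$, let $C_i=B$.

Given $R$, the procedure of Step 1 converges, and $\Delta_F=0$ at the limit by (6.1). Its digits determine levels $b_0,b_1,b_2\in[1,2]$. Lemma 5.4 gives a $t$ for which $v=b_0$ and a segment of length $\varepsilon$ is optimal.

*Step 4: proof of* (a). Take $\gamma=2^{-j}$ for every large $j$, and use sequences of $1/\gamma$ digits. For $l\le1/\gamma$,

$$\Big(\frac{\mu^2}{\tau^2}\Big)^l\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2/\gamma}\le C .$$

At scale $j$ we thus have at most $2^{Cj}$ chains, each with constant at most $C4^j$. Give them the weight $a=2^{-Dj}$, with $D$ large enough for Lemma 5.3 to apply. This defines $f_0$ and $f_1$. For $2\le i<N$, let $C_i$ be the sum of $B$ and the sets $aP_\varepsilon(\{u\})$ over all the nets. For $i\ge N$, let $C_i=B$.

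After $2/\gamma$ steps, (6.1) gives $|\Delta_F|\le\mu^{2/\gamma}\le2^{-2^j}$. By Lemma 5.4,

$$\omega_R\big(C\,2^{-2^j}\big)\ge c\,2^{-Dj}\qquad\text{for every }R .$$

For small $\delta$, take the least $j$ with $C2^{-2^j}\le\delta$. Then $2^j\le C\log(1/\delta)$, which proves (a).

In both parts, the Slater condition follows from Remark 5.6. □

**REMARK 6.2** Theorems 4.1, 5.1 and 6.1 determine the critical Hölder exponents in classes $0$ and $1$, and exclude a general Hölder estimate in class $2$. They leave open the best logarithmic factors. They also leave open whether, in class $2$, almost every rotation still ensures uniqueness for all values of the parameters.
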